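# Global Linear Convergence of Regularized PPO-Clip with Arbitrarily Many Inner Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

PPO-Clip takes several gradient steps on a clipped surrogate after each policy evaluation. The known linear rates for its regularized tabular softmax version require the sum of the inner stepsizes to be small. For the reverse KL regularizer, this requirement prevents the clip from ever acting, and the rate is exponentially small in the inverse regularization coefficient $1/\lambda$. We prove statewise monotone improvement and global linear convergence for any number of inner steps, under a bound on each individual stepsize. The result holds from any initialization and covers the reverse KL, forward KL, Jensen–Shannon and $\alpha$-divergences. For reverse KL with long inner loops, $O\big(\frac{1}{(1-\gamma)\varepsilon}\big(\frac{1+r_{\max}/\lambda}{c_{\rm ref}}+\log\frac{r_{\max}}{(1-\gamma)\delta}\big)\big)$ outer iterations from the reference policy give accuracy $\delta$. Here $\varepsilon$ is the clipping threshold and $c_{\rm ref}$ is the smallest reference probability. On a two-action family this bound is tight, while short inner loops need exponentially many outer iterations. Our stepsize bound has the optimal dependence on $\varepsilon$ up to a factor $\log^2(1/\varepsilon)$.

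## 1 Introduction

Proximal Policy Optimization (PPO) [1] and its actor-only variants are standard tools in reinforcement learning and language model post-training. They evaluate the current policy, freeze its advantages, and run an inner loop of gradient steps on a surrogate objective. Clipping the probability ratio is meant to keep a long inner loop safe. A divergence penalty keeps the policy near a fixed reference.

Dai, Liu, Zhang and Wen [2] proved that the deterministic tabular softmax version converges globally and linearly under forward and reverse KL regularization. They treat a whole inner loop as one perturbed policy gradient step, so a loop of $K$ equal steps needs a stepsize of order $1/K$. In their reverse KL theorem, no ratio can then reach a clipping threshold (Remark 4.4). Their rate also carries a factor of at most $\exp(-4|\mathcal A|r_{\max}/(\lambda(1-\gamma)))$. This leaves open whether the algorithm converges when the inner loop is long and the clip acts, and whether long loops help.

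Long loops are harder to analyze because the surrogate is nonsmooth and nonconcave in the logits. With a fixed stepsize, the iterates can oscillate across its kinks indefinitely, and the algorithm keeps the last iterate rather than the best one. Exact convergence requires the loss from this oscillation to be a fraction of the progress made, however small that progress is.

**Contributions.** We study the algorithm of [2] without modification.

(1) We prove global linear convergence for inner loops of any length, with a stepsize bound that does not depend on the length (Theorem 4.2). For reverse KL, this bound is inverse polynomial in the problem parameters. The value improves at every state, and the rate holds in the supremum norm, from any initialization, for a class of $f$-divergences.

(2) The guaranteed rate grows linearly with the total inner stepsize until it reaches a universal multiple of $(1-\gamma)\varepsilon$. For reverse KL, the number of policy evaluations therefore falls from exponential to polynomial (Corollary 4.3). Even for short loops, the factor $|\mathcal A|$ in the exponent above becomes $O(\log|\mathcal A|)$.

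(3) We give lower bounds on a two-action problem (Proposition 4.5). A stepsize of $50\varepsilon$ can prevent convergence, and the outer iteration bound is attained up to a universal constant. With bounded stepsizes, the total number of gradient steps must remain exponential in $1/\lambda$. The exponential saving is thus in policy evaluations, and it cannot be obtained under the stepsize condition of [2].

**Related Work.** Global convergence of softmax policy gradient is established in [3, 4], and an exponential lower bound is given in [5]. Natural policy gradient attains a polynomial linear rate under entropy regularization by preconditioning the gradient [6].

For PPO-Clip, the closest work is [2]. Its stochastic extension [7] treats forward KL and other coercive divergences, and again bounds the sum of the inner stepsizes. Stationarity results appear in [8, 9], with error terms in [9] that grow with the loop length. Huang, Hsieh, Ho and Wu [10] prove global convergence for an unregularized variant based on mirror descent. Huang et al. [11] study contextual bandits and reset the reference policy. Their bound on gradient steps keeps the clip inactive, and their guarantee with active clipping assumes that the inner problem is solved to a given tolerance.

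Several ingredients of our proof come from earlier work. Passing from statewise improvement to a supremum-norm rate follows Liu, Li and Wei [12]. Lemma 3.1 combines the boundary repulsion observed in [2] with the harmonic-sum argument of Dietz and Sleator [13]. Using earlier iterates as comparators is a standard last-iterate technique in convex optimization [14, 15]. Lyapunov arguments for softmax dynamics in bandits appear in [16, 17]. The new steps are a potential inequality whose tilted comparator cancels the clipping error (Lemma 3.5), the resulting multiplicative last-iterate bound (Lemma 3.7), and a lower bound on the gain that clipping leaves available (Lemma 3.3).

**Notation.** We write $m=|\mathcal A|\ge2$, $\Delta(\mathcal A)$ for the simplex, and $e_a$ for its vertices. The span of a vector is $\|x\|_{\rm span}=\max_a x_a-\min_a x_a$, the entrywise product is $\odot$, and $\mathbf H(p)=\operatorname{diag}(p)-pp^\top$. We abbreviate $\pi(\cdot|s)$ to $\pi(s)$, and likewise for other state blocks. The letter $C$ denotes positive universal constants that may change between occurrences.

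## 2 Preliminary

Let $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ be a finite MDP with $\gamma\in[0,1)$, and let $\pi_\theta(a|s)\propto\exp\theta(s,a)$. For $D_f(p,q)=\sum_a q_af(p_a/q_a)$ and $\lambda>0$, the regularized value is
$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\lambda D_f(\pi(s_t),\pi_{\rm ref}(s_t))\big)\,\Big|\,s_0=s\Big].$$
The discounted state distribution from an initial distribution $u$ is $d_u^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$. It satisfies $d_u^\pi\ge(1-\gamma)u$.

**Assumption 2.1.** There are positive constants $r_{\max},c_{\rm ref},c_u$ such that $0\le r(s,a)\le r_{\max}$, $\pi_{\rm ref}(a|s)\ge c_{\rm ref}$ and $u(s)\ge c_u$ for all $s,a$.

**Assumption 2.2.** The generator $f\in C^2(0,\infty)$ satisfies $f(1)=f'(1)=0$, $f''>0$, $f'(0+)=-\infty$, and $xf'(x)\ge f''(1)(x-1)$ for all $x>0$.

Both assumptions hold throughout. The normalization $f'(1)=0$ is harmless, since adding a multiple of $x-1$ to $f$ does not change $D_f$. The last condition implies, for positive distributions $p$ and $q$,
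$$\sum_a p_af'(p_a/q_a)\ge0.\tag{2.1}$$
The divergences in Table 1 satisfy Assumption 2.2, by $\log y\ge1-1/y$ and concavity of $x^{1-\alpha}$. The $\chi^2$-divergence does not, because its $f'(0+)$ is finite.

| Divergence | $f'(x)$ | $xf''(x)$ | $\tau$ |
|---|---|---|---|
| reverse KL | $\log x$ | $1$ | $e^{-B/\lambda}$ |
| forward KL | $1-1/x$ | $1/x$ | $(1+B/\lambda)^{-1}$ |
| Jensen–Shannon | $\log\frac{2x}{1+x}$ | $1/(1+x)$ | $(2e^{B/\lambda}-1)^{-1}$ |
| $\alpha\in(0,1)$ | $(1-x^{-\alpha})/\alpha$ | $x^{-\alpha}$ | $(1+\alpha B/\lambda)^{-1/\alpha}$ |

*Table 1. Divergences covered by the analysis. The constants $B$ and $\tau$ are defined in Section 3.*

Put $Q_V(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V(s')$ and
$$(\mathcal T^\pi V)(s)=\langle\pi(s),Q_V(s)\rangle-\lambda D_f(\pi(s),\pi_{\rm ref}(s)),\qquad \mathcal TV=\max_\pi\mathcal T^\pi V.$$
By Assumption 2.2, the maximum at each state is attained at a unique positive distribution. The operator $\mathcal T$, and $\mathcal T^\pi$ for positive $\pi$, are monotone $\gamma$-contractions in the supremum norm. Their fixed points are the optimal value $V^*=V^{\pi^*}$ and $V^\pi$, respectively; see [18].

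Fix thresholds $\varepsilon_l\in(0,1)$ and $\varepsilon_h>0$, and let $\varepsilon=\min\{\varepsilon_l,\varepsilon_h\}$. At outer iteration $n$, write $\pi_n=\pi_{\theta_{n,1}}$, $V_n=V^{\pi_n}$ and $r_\theta^n=\pi_\theta/\pi_n$. The regularized advantage is $A_n(s,a)=Q_{V_n}(s,a)-\langle\pi_n(s),Q_{V_n}(s)\rangle$, and the surrogate is
$$\mathcal L_n(\theta)=\frac1{1-\gamma}\mathop{\mathbb E}_{s\sim d_u^{\pi_n},\,a\sim\pi_n(s)}\Big[\min\big\{r_\theta^nA_n,\ \operatorname{clip}(r_\theta^n;1-\varepsilon_l,1+\varepsilon_h)A_n\big\}-\lambda D_f(\pi_\theta(s),\pi_{\rm ref}(s))\Big].$$

**Algorithm 1 (PPO-Clip).** Start from any finite $\theta_{1,1}$. For $n=1,2,\dots$, set
$$\theta_{n,k+1}=\theta_{n,k}+\eta_{n,k}\nabla\mathcal L_n(\theta_{n,k})\quad(1\le k\le K_n),\qquad\theta_{n+1,1}=\theta_{n,K_n+1}.$$

The stepsizes are positive, and $S_n=\sum_k\eta_{n,k}$. The clipped term is concave in the ratio, and at its kink any supergradient may be used.

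## 3 Properties of the clipped inner loop

We first fix the constants. Let
$$B=\frac{r_{\max}+\lambda\max_sD_f(\pi_1(s),\pi_{\rm ref}(s))}{1-\gamma},\qquad c_{\min}=\frac{\exp(-\max_s\|\theta_{1,1}(s)\|_{\rm span})}{2m}\Big(\frac{\tau c_{\rm ref}}{e}\Big)^{1+\log m},$$
where $\tau\in(0,1)$ solves $f'(\tau)=-B/\lambda$. Let $\mu$ and $\bar\mu$ be the minimum and maximum of $xf''(x)$ on $[c_{\min},1/c_{\rm ref}]$, and put
$$L=B+\lambda\bar\mu\log\frac1{c_{\min}c_{\rm ref}},\qquad\sigma=\frac{\lambda\mu}{L}\le1,\qquad\Lambda=\log\frac1{\varepsilon\sigma c_{\min}},\qquad\xi=\frac{c_0\sigma^2}{\Lambda^2}.$$
The universal constant $c_0\le1/400$ is chosen in Lemma 3.7. The constants $C$ do not depend on it.

We call the stepsizes **admissible** if, for each $n$,
$$\max_k\eta_{n,k}\le\bar\eta:=\frac{(1-\gamma)\xi\varepsilon}{\sqrt m\,L}\qquad\text{or}\qquad S_n\le\frac{(1-\gamma)\varepsilon}{80L}.\tag{3.1}$$
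The first alternative places no restriction on $K_n$ or $S_n$. The second is a condition of the kind used in [2].

Throughout this section we fix $n$ and assume that the stepsizes are admissible and that
$$\|A_i(s)\|_{\rm span}\le B\quad\text{for all }i\le n\text{ and all }s.\tag{3.2}$$
Theorem 4.2 will verify (3.2) by induction.

### 3.1 Reduction to one state and uniform interiority

The surrogate separates over states. Fix $s$ and set
$$q=\pi_{\rm ref}(s),\quad p^0=\pi_n(s),\quad A=A_n(s)/L,\quad R(p)=\tfrac\lambda LD_f(p,q)=\sum_aR_a(p_a),$$
where $R_a(t)=\frac\lambda Lq_af(t/q_a)$. Define
$$F(p)=\langle A,p\rangle-R(p)+R(p^0),\qquad\ell(p)=\sum_a\phi_a(p_a)-R(p)+R(p^0).$$
Here $\phi_a(t)=A_a\min\{t,(1+\varepsilon_h)p_a^0\}$ if $A_a\ge0$, and $\phi_a(t)=A_a\max\{t,(1-\varepsilon_l)p_a^0\}$ otherwise. Since $\langle A,p^0\rangle=0$, we have $F(p^0)=\ell(p^0)=0$. Also $\ell\le F$, and
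$$L\,F(\pi(s))=(\mathcal T^\pi V_n-V_n)(s).\tag{3.3}$$
Let $p^*$ maximize $F$, and put $\Gamma=F(p^*)$. On $\mathcal K=\{p\in\Delta(\mathcal A):\min_ap_a\ge c_{\min}\}$, the choice of $L$ gives
$$\|A\|_\infty\le\|A\|_{\rm span}\le1,\qquad\|\nabla R(p)\|_{\rm span}\le1,\qquad\sigma\le p_aR_a''(p_a)\le1.\tag{3.4}$$

Write $K=K_n$, $\theta^j=\theta_{n,j+1}(s)$ and $p^j=\operatorname{softmax}(\theta^j)$ for $0\le j\le K$. The inner loop becomes
$$\theta^{j+1}=\theta^j+\alpha_jg^j,\qquad g^j=\mathbf H(p^j)h^j,\qquad h^j=A-\chi^j\odot A-\nabla R(p^j),\tag{3.5}$$
with $\alpha_j=L\eta_{n,j+1}d_u^{\pi_n}(s)/(1-\gamma)$. The vector $h^j$ is a supergradient of $\ell$ at $p^j$. The vector $\chi^j\in[0,1]^m$ records the clipping, and $\chi_a^j=0$ whenever $|p_a^j-p_a^0|<\varepsilon p_a^0$. Because $\min_aA_a\le0\le\max_aA_a$, clipping does not increase the span of $A$. Hence $\|h^j\|_{\rm span}\le2$ and $\|g^j\|_1\le2$ whenever $p^j\in\mathcal K$.

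The updates preserve $\sum_a\theta_a$, and we normalize this sum to zero. Let $T_k=\sum_{j<k}\alpha_j$ and $T=T_K$. Then $T\ge Lc_uS_n$, and admissibility gives
$$\max_j\alpha_j\le\bar\alpha:=\xi\varepsilon/\sqrt m\qquad\text{or}\qquad T\le\varepsilon/80.\tag{3.6}$$

**Lemma 3.1 (Uniform interiority).** All action probabilities of all iterates up to $\theta_{n+1,1}$ are at least $2c_{\min}$. Moreover, $p^*\in\mathcal K$.

*Proof.* For positive $p$ and $h$ of the form (3.5), inequality (2.1) gives
$$L\,(h_a-\langle p,h\rangle)\ge-B-\lambda f'(p_a/q_a).\tag{3.7}$$
The right side is positive if $p_a<\tau q_a$. At $p^*$, with $\chi=0$, the left side vanishes. Thus $p_a^*\ge\tau c_{\rm ref}\ge c_{\min}$. By the same inequality, a logit $\theta_a$ can decrease only when $p_a\ge\tau c_{\rm ref}$.

Put $Z=1+\log(1/(\tau c_{\rm ref}))$ and $\theta^{\rm in}=\theta_{1,1}(s)$, and let $U_i(\theta)$ be the mean of the $i$ largest logits. We show by induction over all updates that
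$$\min_a\theta_a\ge\min_a\theta_a^{\rm in}-Z,\qquad U_i(\theta)\le\max_a\theta_a^{\rm in}+Z\sum_{l=i+1}^m\frac1l\quad(1\le i\le m).$$
These bounds give $\|\theta\|_{\rm span}\le\|\theta^{\rm in}\|_{\rm span}+Z(1+\log m)$, and hence $p_a\ge2c_{\min}$.

Suppose they hold at $\theta$. The next increment $\theta^+-\theta$ then has span at most $1$. Since $p_a\le\exp(\theta_a-\max_b\theta_b)$, every logit that decreases satisfies
$$\theta_a^+\ge\max_b\theta_b^+-Z.$$
As $\max_b\theta_b^+\ge0\ge\min_b\theta_b^{\rm in}$, the lower bound persists.

For the upper bounds we use downward induction on $i$, starting from $U_m=0$. Consider the positions of the $i$ largest entries of $\theta^+$. If no logit outside these positions decreased, conservation of the sum gives $U_i(\theta^+)\le U_i(\theta)$. Otherwise, some logit outside them is at least $U_i(\theta^+)-Z$, so $U_i(\theta^+)\le U_{i+1}(\theta^+)+Z/(i+1)$. Either case gives the bound for $i$. ∎

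### 3.2 Curvature and available gain

Let $\widehat g(p)=\mathbf H(p)\nabla F(p)$ be the unclipped logit gradient. Put $\zeta=\|g^0\|_2=\|\widehat g(p^0)\|_2\le2$.

**Lemma 3.2 (Curvature).** For $w,p\in\mathcal K$ and any supergradient $h$ of $\ell$ at $p$ of the form (3.5),
$$\langle h,w-p\rangle\ge\ell(w)-\ell(p)+\tfrac\sigma2\|w-p\|_1^2,\qquad\|\widehat g(w)-\widehat g(p)\|_1\le5\|w-p\|_1.\tag{3.8}$$
The function $F\circ\operatorname{softmax}$ is $5$-smooth in the Euclidean norm on the convex set $\operatorname{softmax}^{-1}(\mathcal K)$. Finally,
$$\frac\sigma2\|p^*-p^0\|_1^2\le\Gamma\le\frac{\zeta^2}{2\sigma c_{\min}^2}.\tag{3.9}$$

*Proof.* Since $\sum_ay_a^2/p_a\ge\|y\|_1^2$, (3.4) makes $R$ $\sigma$-strongly convex in $\|\cdot\|_1$ on $\mathcal K$. This proves the first inequality in (3.8) and its analogue for $F$. Applying that analogue at $p^*$ gives the lower bound in (3.9). Applying it at $p^0$ gives the upper bound, because $|h_a^0-\langle p^0,h^0\rangle|\le\zeta/c_{\min}$.

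For $\sum_ay_a=0$, the derivative of $\widehat g_a$ in direction $y$ is
$$y_a(\partial_aF-\langle p,\nabla F\rangle)-p_aR_a''y_a-p_a\langle y,\nabla F\rangle+p_a\sum_bp_bR_b''y_b.$$
Its $\ell_1$ norm is at most $(2+1+1+1)\|y\|_1$. Smoothness now follows from $\|\mathbf H(p)y\|_1\le\|y\|_\infty$, valid for all $y$. The set of logits is convex because each $\log p_a$ is concave in $\theta$. ∎

If $\zeta=0$, then $\Gamma=0$ and the loop does not move. For the rest of this section we assume $\zeta>0$.

Clipping might seem to limit the gain on an action to a multiple of its current probability. However, the regularizer continues to reward an action whose probability is below its reference value. This gives a bound free of $c_{\min}$.

**Lemma 3.3 (Available gain).** There exist $v\in\Delta(\mathcal A)$ and $\Gamma'\ge\min\{\Gamma,\sigma/4\}$ such that $\|v-p^0\|_2^2\le8\Gamma'/\sigma$, and $w_t=p^0+t(v-p^0)$ satisfies
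$$w_t\in\mathcal K,\qquad\ell(w_t)\ge t\Gamma'\qquad\text{for }0\le t\le\bar t:=\frac\varepsilon4\min\Big\{1,\frac{c_{\rm ref}}{\|v-p^0\|_2}\Big\}.$$

*Proof.* For any $v$ and $t\le\bar t$,
$$(1-\varepsilon/4)p_a^0\le w_{t,a}\le p_a^0+\varepsilon c_{\rm ref}/4.$$
Thus $w_t\in\mathcal K$, and no lower clipping threshold is reached.

Suppose first that $p_a^0\ge q_a/2$ whenever $A_a>0$. Then no such action reaches its upper threshold, so $\ell(w_t)=F(w_t)$. Take $v=p^*$ and $\Gamma'=\Gamma$, and use concavity and (3.9).

Otherwise choose $a$ with $A_a>0$ and $p_a^0<q_a/2$. Take $v=e_a$ and $\Gamma'=\sigma/4$, so that $\|v-p^0\|_2^2\le2=8\Gamma'/\sigma$. For every $b$ we have $\phi_b(w_{t,b})\ge(1-t)p_b^0A_b$, and therefore $\sum_b\phi_b(w_{t,b})\ge0$. Since $w_{t,a}\le3q_a/4$ and $R_a'(q_a)=0$, (2.1) and (3.4) give
$$\frac{d}{dt}R(w_t)=\frac{R_a'(w_{t,a})-\langle w_t,\nabla R(w_t)\rangle}{1-t}\le-\sigma\log\frac43\le-\frac\sigma4.$$
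Integrating proves the claim. ∎

**Lemma 3.4 (Initial phase).** Let $T_*=\frac1{40}\min\{1,\varepsilon/\zeta\}$, so that $T_*\ge\varepsilon/80$. If $T_k\le T_*$, then $\ell(p^k)=F(p^k)\ge T_k\zeta^2/2$.

*Proof.* Suppose inductively that $\|g^j-g^0\|_2\le\zeta/4$ for $j<k$. Then $y=\theta^k-\theta^0$ satisfies $\|y\|_2\le\frac54T_k\zeta\le\varepsilon/32$. Hence $|\log(p_a^k/p_a^0)|\le\varepsilon/16$, and $p^k$ is unclipped. Lemma 3.2 gives $\|g^k-g^0\|_2\le5\|y\|_2\le\zeta/4$, which closes the induction. By smoothness,
$$F(p^k)\ge\langle g^0,y\rangle-\tfrac52\|y\|_2^2\ge\big(\tfrac34-\tfrac{125}{32}T_k\big)T_k\zeta^2\ge\tfrac12T_k\zeta^2.\qquad∎$$

### 3.3 A potential inequality with active clipping

In Sections 3.3 and 3.4 we assume $T>T_*$. By (3.6), every $\alpha_j$ is then at most $\bar\alpha\le T_*/2$. Write $\ell_j=\ell(p^j)$, and define
$$M=\max_{j\le K}\ell_j,\qquad d=\max_{j\le K}\|p^j-p^0\|_1,\qquad\bar d=\min\{d,\varepsilon\},\qquad X=M+d^2,\qquad Y=\zeta+5d.$$
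Thus $M$ is the best surrogate gain in the loop, and $\|\widehat g(p^j)\|_2\le Y$ for all $j$. We will bound every error by a small multiple of $X$, and then bound $X$ in terms of $M$.

Some $T_k$ lies in $[T_*/2,T_*]$, so Lemma 3.4 gives $M\ge\zeta\min\{\zeta,\varepsilon\}/160>0$. Also $\bar d\zeta\le d^2+\zeta\min\{\zeta,\varepsilon\}$ and $\varepsilon\zeta^2\le2\zeta\min\{\zeta,\varepsilon\}$. Consequently,
$$\bar d\,Y+\varepsilon Y^2\le CX.\tag{3.10}$$

Let $G_j=1/\sum_a\exp\theta_a^j$ and $\omega_j=\alpha_jG_j$. Because the logits sum to zero, $G_j$ is the geometric mean of the entries of $p^j$. Moreover, $|\log(G_j/G_i)|\le\|\theta^j-\theta^i\|_\infty\le2|T_j-T_i|$. Therefore
$$c_{\min}\le G_j\le1,\qquad G_j\ge G_i/2\ \text{ whenever }|T_j-T_i|\le1/4.\tag{3.11}$$

For a comparator $w\in\mathcal K$, define its tilt $\widetilde w\in\Delta(\mathcal A)$ and the potential $\Phi_w$ by
$$\widetilde w=w-\beta\,\mathbf H(w)A,\qquad\Phi_w(\theta)=\sum_a\widetilde w_ae^{-\theta_a},\qquad\beta=\frac{48\xi\bar d}{\sqrt m}\le\frac18.$$
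Note that $|\widetilde w_a/w_a-1|\le\beta$. Finally, put
$$\mathcal E_j(w)=\ell(w)-\ell_j+\tfrac\sigma4\|w-p^j\|_1^2.$$

**Lemma 3.5 (One-step inequality).** For $w\in\mathcal K$, $0\le j\le K$ and $0<\alpha\le\bar\alpha$,
$$\alpha G_j\big(\mathcal E_j(w)-C\xi X\big)\le\Phi_w(\theta^j)-\Phi_w(\theta^j+\alpha g^j).\tag{3.12}$$
Here $g^K$ is defined by (3.5), with any supergradient.

*Proof.* Drop the index $j$, and put $z_a=h_a-\langle p,h\rangle$ and $D=\|w-p\|_1$. We have $e^{-\theta_a}=G/p_a$ and $g_a=p_az_a$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\frac{\Phi_w(\theta)-\Phi_w(\theta+\alpha g)}{\alpha G}\ge\langle h,w-p\rangle-\beta\langle h,\mathbf H(w)A\rangle-\bar\alpha\sum_a\widetilde w_ap_az_a^2.\tag{3.13}$$
We bound the last two terms using $W=\sum_ap_a\chi_aA_a^2$.

If $\chi_a>0$, then $p_a\le2|p_a-p_a^0|/\varepsilon$. Hence $\sum_ap_a\chi_a\le\min\{1,2d/\varepsilon\}\le2\bar d/\varepsilon$. By Cauchy–Schwarz,
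$$\|\mathbf H(p)(\chi\odot A)\|_1^2\le4\Big(\sum_ap_a\chi_a|A_a|\Big)^2\le\frac{8\bar d}\varepsilon W.$$
It follows that $\|g\|_2^2\le2Y^2+16\bar dW/\varepsilon$. Using $|z_a|\le2$ and $\widetilde w_ap_a\le2w_ap_a\le3p_a^2+(w_a-p_a)^2$, we obtain
$$\bar\alpha\sum_a\widetilde w_ap_az_a^2\le\bar\alpha\big(3\|g\|_2^2+4D^2\big)\le\beta W+6\xi\varepsilon Y^2+4\xi D^2.\tag{3.14}$$

Next, $\langle h,\mathbf H(w)A\rangle=\frac12\sum_{a,b}w_aw_b(h_a-h_b)(A_a-A_b)$. Replacing $w$ by $p$ changes this by at most $2D$ and turns it into $\langle g,A\rangle$. Since $|\langle p,A\rangle|=|\langle p-p^0,A\rangle|\le d$,
$$\langle g,A\rangle=\langle\widehat g(p),A\rangle-W+\langle p,A\rangle\langle p,\chi\odot A\rangle\le2\sqrt m\,Y-W.$$
Therefore
$$-\beta\langle h,\mathbf H(w)A\rangle\ge\beta W-2\beta\sqrt m\,Y-2\beta D\ge\beta W-96\xi\bar dY-48\xi(\bar d^2+D^2).\tag{3.15}$$

Insert (3.8), (3.14) and (3.15) into (3.13). The two terms $\beta W$ cancel. The result follows from $52\xi\le\sigma/4$ and (3.10). ∎

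**Lemma 3.6 (Total decrease of the potential).** Let $0\le i\le K$ and $\sum_a\theta_a'=0$. For every $w\in\mathcal K$,
$$\Phi_w(\theta^i)-\Phi_w(\theta')\le CG_i\big(\xi^2\bar d^2+\|w-p^i\|_2^2/c_{\min}^2\big).\tag{3.16}$$
For $w=p^i$, we also have
$$\Phi_w(\theta^i)-\Phi_w(\theta')\le G_i\big(C\xi^2\bar d^2-\tfrac18\min\{1,\|\theta'-\theta^i\|_2^2\}\big).\tag{3.17}$$

*Proof.* Put $x_a=\widetilde w_a/p_a^i$ and $y=\theta'-\theta^i$. As $\sum_ay_a=0$, the left side equals $G_i\sum_a(x_a-x_ae^{-y_a}-y_a)$.

Maximizing over $y_a$ bounds the $a$-th summand by $x_a-1-\log x_a\le(x_a-1)^2/x_a$. Now $\widetilde w_a\ge w_a/2$ and $|\widetilde w_a-p_a^i|\le2|w_a-p_a^i|+\beta\min\{w_a,p_a^i\}$. The summand is thus at most $16(w_a-p_a^i)^2/c_{\min}^2+4\beta^2$. Since $m\beta^2=48^2\xi^2\bar d^2$, this proves (3.16).

If $w=p^i$, then $|x_a-1|\le\beta\le1/8$. Using $e^{-y}-1+y\ge\frac13\min\{y^2,|y|\}$, we bound the summand as
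$$-x_a(e^{-y_a}-1+y_a)+(x_a-1)y_a\le-\tfrac14\min\{y_a^2,|y_a|\}+\beta|y_a|\le2\beta^2-\tfrac18\min\{y_a^2,|y_a|\}.$$
Summing over $a$ gives (3.17). ∎

### 3.4 The last inner iterate

We now show that the unclipped gain of the last iterate is at least half the best surrogate gain, however long the loop is.

**Lemma 3.7 (Last iterate).** If the universal constant $c_0$ is small enough, then $F(p^K)\ge M/2$. Moreover, for a universal constant $C_1$ and every $w\in\mathcal K$,
$$2M\ge\ell(w)-\frac{C_1\|w-p^0\|_2^2}{c_{\min}^3T}.\tag{3.18}$$

*Proof.* Put
$$\Lambda_1=1+\log\frac2{\xi\bar\alpha c_{\min}^3},\qquad\vartheta=\frac{\sqrt\xi\,\Lambda_1}\sigma.$$
Since $\Lambda\ge\max\{1,\log m\}$, the definitions give $\Lambda_1\le C\Lambda\log(1/c_0)$. Hence $\vartheta\le C\sqrt{c_0}\log(1/c_0)$, which the choice of $c_0$ makes smaller than any prescribed universal constant.

Fix $k\le K$. In Steps 1–3 we replace the step out of $\theta^k$ by an auxiliary step of size $\bar\alpha$, so that $\omega_k=\bar\alpha G_k$. Lemma 3.5 covers this step, and $M,d,X$ keep their values from the actual loop.

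Let $\Omega_i=\sum_{j=i}^k\omega_j$. Let $l$ be the largest index with $\Omega_l\ge1/(\xi c_{\min}^2)$, or $l=0$ if there is none. In both cases $\Omega_l\le2/(\xi c_{\min}^2)$. Call $i\le k$ *terminal* if
$$\sum_{j=i}^{k-1}\omega_j\le G_i\,\xi\bar d^2/X.$$
In particular, $k$ is terminal.

*Step 1: comparison with later iterates.* For nonterminal $i$, let $J_i=\{\max(i+1,l),\dots,k\}$. We claim that
$$\sum_{j\in J_i}\omega_j\mathcal E_j(p^i)\le C\xi X\sum_{j\in J_i}\omega_j.\tag{3.19}$$

If $i<l$, sum (3.12) over $l\le j\le k$ with $w=p^i$. By (3.16) at index $l$ and $\|p^i-p^l\|_2\le2d$, the potential decreases by at most $CX/c_{\min}^2\le C\xi X\Omega_l$. This gives (3.19).

If $i\ge l$, sum over $i\le j\le k$ instead. The potential decreases by at most $CG_i\xi^2\bar d^2$, which is at most $C\xi X\Omega_i$ because $i$ is nonterminal. Since $\mathcal E_i(p^i)=0$, it remains to check $\Omega_i\le3\Omega_{i+1}$. Take the shortest run of indices from $i+1$ whose stepsizes total at least $\bar\alpha$. The auxiliary step ensures that it exists. On this run $T_j-T_i\le2\bar\alpha$, so (3.11) gives $\Omega_{i+1}\ge\bar\alpha G_i/2\ge\omega_i/2$.

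*Step 2: a short random chain of comparisons.* Start at any $i_0\le k$ with $\ell_{i_0}\ge0$. From a nonterminal index $i$, jump to $j\in J_i$ with probability proportional to $\omega_j$. Stop at the first terminal index $i_\nu$, so that $\nu\le k$.

For $j\ge l$ with $j>i_0$, the first jump into $\{j,\dots,k\}$, if there is one, lands on $j$ with probability $\omega_j/\Omega_j$. Hence
$$\mathbb E\nu\le\sum_{j=l}^k\frac{\omega_j}{\Omega_j}\le1+\log\frac{\Omega_l}{\omega_k}\le\Lambda_1.$$
Applying (3.19) conditionally at each jump and summing gives
$$\ell_{i_0}-\mathbb E\ell_{i_\nu}+\frac\sigma4\,\mathbb E\sum_{t<\nu}\|p^{i_{t+1}}-p^{i_t}\|_1^2\le C\xi\Lambda_1X.\tag{3.20}$$
As $\ell_{i_0}\ge0$ and $\xi\Lambda_1\le\vartheta^2\le1$, this implies $\mathbb E[M-\ell_{i_\nu}]\le CX$. With $\ell_{i_\nu}\le M$ and Cauchy–Schwarz, it also implies
$$\big(\mathbb E\|p^{i_\nu}-p^{i_0}\|_1\big)^2\le\frac{4\Lambda_1}\sigma\big(M+C\xi\Lambda_1X\big).\tag{3.21}$$

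*Step 3: from the terminal index to $k$.* For terminal $i$, put $\varrho_i=\min\{1,\|\theta^k-\theta^i\|_2\}$. Sum (3.12) over $i\le j<k$ with $w=p^i$. By (3.17), $\mathcal E_j(p^i)\ge\ell_i-M$ and the definition of a terminal index,
$$\varrho_i^2\le C\xi\bar d^2\Big(1+\frac{M-\ell_i}X\Big).$$
Thus $\mathbb E\varrho_{i_\nu}^2\le C\xi\bar d^2$. We also have
$$\|p^k-p^i\|_1\le2\varrho_i,\qquad F(p^k)\ge F(p^i)-Y\varrho_i-\tfrac52\varrho_i^2.$$
When $\varrho_i<1$, these follow from $\|p^k-p^i\|_1\le\|\theta^k-\theta^i\|_\infty$ and smoothness. When $\varrho_i=1$, they follow from $|F(p^k)-F(p^i)|\le\|p^k-p^i\|_1\le2$. Take expectations at $i=i_\nu$, and use $F\ge\ell$, (3.10) and (3.20). This gives
$$F(p^k)\ge\ell_{i_0}-C\big(\xi\Lambda_1+\sqrt\xi\big)X.\tag{3.22}$$
With $i_0=0$, inequality (3.21) similarly gives
$$\|p^k-p^0\|_1^2\le\frac{8\Lambda_1}\sigma M+C\vartheta^2X.\tag{3.23}$$

*Step 4: closing the estimates.* Maximize (3.23) over $k$ and add $M$. For small $\vartheta$, this yields $X\le18\Lambda_1M/\sigma$. Now apply (3.22) with $k=K$ and an index $i_0$ where $\ell_{i_0}=M$. We obtain
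$$F(p^K)\ge M-C(\vartheta^2+\vartheta)M\ge M/2.$$

To prove (3.18), let $\Omega=\sum_{j<K}\omega_j$, using the actual steps. By (3.11) and $T>T_*$, we have $\Omega\ge c_{\min}T$ and $\Omega\ge G_0T_*/2$. Sum (3.12) over $j<K$, apply (3.16), and divide by $\Omega$:
$$\ell(w)\le M+C\xi X+\frac{C\xi^2\bar d^2}{T_*}+\frac{C_1\|w-p^0\|_2^2}{c_{\min}^3T}.$$
By (3.10), $\bar d^2/T_*\le40(\bar d^2+\bar d\zeta)\le CX$. The two middle terms therefore total at most $C\xi X\le C\vartheta^2M\le M$. ∎

## 4 Theoretical guarantees of PPO-Clip with arbitrary inner loops

### 4.1 Global linear convergence

For $x\ge0$, define
$$\varphi(x)=\min\{x,\ c_{\rm ref}\sqrt x,\ c_{\rm ref}\}.$$
This function is concave, nondecreasing and $1$-Lipschitz.

**Lemma 4.1 (Statewise ascent).** There is a universal constant $c_1\in(0,1]$ with the following property. If the stepsizes are admissible and (3.2) holds, then at every state
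$$(\mathcal T^{\pi_{n+1}}V_n-V_n)(s)\ge\kappa_n\lambda\mu\,\varphi\Big(\frac{(\mathcal TV_n-V_n)(s)}{\lambda\mu}\Big),\qquad\kappa_n:=c_1\min\{\varepsilon,\ \lambda\mu c_uc_{\min}^3S_n\}.$$

*Proof.* By (3.3), $L\sigma=\lambda\mu$ and $T\ge Lc_uS_n$, it suffices to show
$$F(p^K)\ge c_1\min\{\varepsilon,\sigma c_{\min}^3T\}\,\sigma\varphi(\Gamma/\sigma).\tag{4.1}$$
If $\zeta=0$, both sides vanish. If $T\le T_*$, Lemma 3.4 and (3.9) give $F(p^K)\ge\sigma c_{\min}^2T\,\Gamma$, which implies (4.1).

If $T>T_*$, apply (3.18) to the point $w_t$ of Lemma 3.3, with $t=\min\{\bar t,\ \sigma c_{\min}^3T/(16C_1)\}$. Then
$$4F(p^K)\ge2M\ge t\Gamma'-\frac{8C_1t^2\Gamma'}{\sigma c_{\min}^3T}\ge\frac{t\Gamma'}2.$$
Since $\|v-p^0\|_2^2\le8\Gamma'/\sigma$,
$$C\,t\Gamma'\ge\min\{\varepsilon,\sigma c_{\min}^3T\}\cdot\min\{\Gamma',\ c_{\rm ref}\sqrt{\sigma\Gamma'}\}.$$
The last minimum is at least $\sigma\varphi(\Gamma/\sigma)/4$, because $\Gamma'\ge\min\{\Gamma,\sigma/4\}$. ∎

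**Theorem 4.2 (Global linear convergence for any number of inner steps).** Suppose Assumptions 2.1 and 2.2 hold. Run Algorithm 1 from any finite $\theta_{1,1}$, with arbitrary loop lengths $K_n$ and stepsizes satisfying (3.1). Put
$$\delta_n=\|V^*-V_n\|_\infty,\qquad b_0=\frac{(1-\gamma)B}{\lambda\mu},\qquad\Sigma_n=c_1(1-\gamma)\sum_{i=1}^n\min\{\varepsilon,\ \lambda\mu c_uc_{\min}^3S_i\}.$$
Then $V_{n+1}(s)\ge V_n(s)$ for all $n$ and $s$, and
$$\delta_{n+1}\le\delta_1\exp\Big(-\max\Big\{\frac{c_{\rm ref}}{1+b_0}\Sigma_n,\ \ \Sigma_n-\frac{b_0+2\sqrt{b_0}}{c_{\rm ref}}\Big\}\Big).\tag{4.2}$$
The value gap under every initial distribution is at most $\delta_n$, and
$$\max_s\|\pi_n(s)-\pi^*(s)\|_1^2\le\frac{2\delta_n}{\lambda\mu}.\tag{4.3}$$

*Proof.* Suppose $V_1\le\dots\le V_n$. The entries of these vectors and of $V^*$ lie in $[\frac{r_{\max}}{1-\gamma}-B,\frac{r_{\max}}{1-\gamma}]$. Hence $\delta_1\le B$, and the associated vectors $Q_V(s)$ have span at most $r_{\max}+\gamma B\le B$. Thus (3.2) holds, and Lemma 4.1 gives $\mathcal T^{\pi_{n+1}}V_n\ge V_n$. Iterating this monotone operator yields
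$$V_{n+1}\ge\mathcal T^{\pi_{n+1}}V_n\ge V_n,$$
which closes the induction.

Fix $s$ and put $y=V^*(s)-V_n(s)\le\delta_n$. By contraction and $\mathcal TV_n\ge V_n$, we have $(\mathcal TV_n-V_n)(s)\ge(y-\gamma\delta_n)_+$. Lemma 4.1 therefore gives
$$V^*(s)-V_{n+1}(s)\le y-\kappa_n\lambda\mu\,\varphi\Big(\frac{(y-\gamma\delta_n)_+}{\lambda\mu}\Big).$$
The right side is nondecreasing in $y$, since $\kappa_n\le1$ and $\varphi$ is $1$-Lipschitz. We may thus replace $y$ by $\delta_n$. In terms of $x_n=(1-\gamma)\delta_n/(\lambda\mu)\le b_0$, this reads
$$x_{n+1}\le x_n-(1-\gamma)\kappa_n\varphi(x_n).\tag{4.4}$$

On $[0,b_0]$ we have $\varphi(x)\ge c_{\rm ref}x/(1+b_0)$, which gives the first bound in (4.2). For the second, we may assume $x_{n+1}>0$. The function $\Psi(x)=\log x+(x+2\sqrt x)/c_{\rm ref}$ is concave and satisfies $\Psi'\varphi\ge1$. Hence (4.4) implies $\Psi(x_{n+1})\le\Psi(x_n)-(1-\gamma)\kappa_n$. Summing gives
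$$\log x_{n+1}\le\log x_1+\frac{b_0+2\sqrt{b_0}}{c_{\rm ref}}-\Sigma_n.$$

Finally, $\|Q_{V^*}(s)\|_{\rm span}\le B$, so the argument for $p^*$ in Lemma 3.1 shows that $\pi^*(s)\in\mathcal K$. Since $V_n\le\mathcal T^{\pi_n}V^*$, strong concavity on $\mathcal K$ gives
$$V^*(s)-V_n(s)\ge(\mathcal TV^*-\mathcal T^{\pi_n}V^*)(s)\ge\frac{\lambda\mu}2\|\pi_n(s)-\pi^*(s)\|_1^2.\qquad∎$$

**Corollary 4.3 (Polynomially many policy evaluations under reverse KL).** For reverse KL, let $\Lambda_0=\log(1/c_{\min})$, that is,
$$\Lambda_0=\max_s\|\theta_{1,1}(s)\|_{\rm span}+\log(2m)+(1+\log m)\Big(1+\frac B\lambda+\log\frac1{c_{\rm ref}}\Big).$$
Then
$$\bar\eta\ge\frac{c_0(1-\gamma)\varepsilon}{32\sqrt m\,\lambda\,\Lambda_0^3\,(\Lambda_0+\log(1/\varepsilon))^2}.$$
Every constant stepsize $\eta\le\bar\eta$ gives linear convergence for every $K$. If also $\eta K\ge\varepsilon/(\lambda c_uc_{\min}^3)$, then for $0<\delta\le B$ we have $\delta_{N+1}\le\delta$ as soon as
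$$N\ge\frac1{c_1(1-\gamma)\varepsilon}\Big(\frac{b_0+2\sqrt{b_0}}{c_{\rm ref}}+\log\frac B\delta\Big).\tag{4.5}$$
Here $b_0=r_{\max}/\lambda$ if $\pi_1=\pi_{\rm ref}$, and $b_0\le r_{\max}/\lambda+\log(1/c_{\rm ref})$ for any initialization.

*Proof.* We have $\mu=\bar\mu=1$ and $\tau=e^{-B/\lambda}$. Thus $L\le2\lambda\Lambda_0$ and $\Lambda\le2(\Lambda_0+\log(1/\varepsilon))$, which gives the bound on $\bar\eta$. The condition on $\eta K$ makes $\Sigma_N=c_1(1-\gamma)\varepsilon N$, so (4.5) follows from (4.2). The last claim uses $D_f(p,\pi_{\rm ref}(s))\le\log(1/c_{\rm ref})$. ∎

The bound (4.5) involves neither $|\mathcal S|$ nor $c_u$. It also holds for the other divergences, with their values of $b_0$, when $S_n\ge\varepsilon/(\lambda\mu c_uc_{\min}^3)$.

**Remark 4.4 (Comparison with [2]).** Write $\widetilde A=(r_{\max}+\lambda\log(1/c_{\rm ref}))/(1-\gamma)$ and $\kappa_\varepsilon=1/\log(1+\varepsilon_h)-1/\log(1-\varepsilon_l)$. The reverse KL theorem of [2] requires, among other things, $S_n\le(1-\gamma)/(8\sqrt2\kappa_\varepsilon\widetilde A)$. Its boundary-repulsion lemma bounds each gradient coordinate by at most $5\widetilde A/(1-\gamma)$. Every inner iterate therefore has $|\log r_\theta^n|\le10/(8\sqrt2\kappa_\varepsilon)<1/\kappa_\varepsilon$, so the clip is never active.

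From $\pi_1=\pi_{\rm ref}$, the rate in that theorem contains a factor of at most $e^{-4mB/\lambda}$. The corresponding factor in Theorem 4.2 is $e^{-3(1+\log m)B/\lambda}$ for short loops, and it disappears for long loops. For forward KL from $\pi_{\rm ref}$, our probability bound is $c_{\min}=(c_{\rm ref}/(1+B/\lambda))^{O(\log m)}$, whereas that of [2] can be exponentially small in $1/(\lambda c_uc_{\rm ref})$.

For small $K$, the conditions of [2] can permit larger steps than (3.1). In particular, for forward KL and the $\alpha$-divergences, $1/\bar\eta$ is quasi-polynomial rather than polynomial.

### 4.2 Lower bounds

Consider one state, $\gamma=0$, and two actions with rewards $1$ and $0$. Take a uniform reference policy, the reverse KL regularizer, and $\varepsilon_l=\varepsilon_h=\varepsilon\le1/2$. Let $z$ be the first logit minus the second, and let $z_n$ be its value at $\theta_{n,1}$. The optimum is $z=1/\lambda$.

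**Proposition 4.5 (Sharpness).**

(a) Let $\lambda=1$, $z_1=0$ and $K=2$. For every constant stepsize $\eta\in[50\varepsilon,1/10]$, we have $z_n\le3/4$ for all $n$. Thus PPO-Clip does not converge to the optimum.

(b) Let $\lambda\le1/4$ and $z_1=\log(1/\lambda)$, and let all stepsizes be at most $1/2$. If $\delta_{N+1}<\lambda e^{-1/\lambda}/4$, then $\sum_{n\le N}S_n\ge(e^{1/\lambda-1}-1/\lambda)/4$.

(c) If the stepsizes in (b) are admissible, then also $N\ge1/(13\varepsilon\lambda)$, whatever the loop lengths.

*Proof.* Let $p=1/(1+e^{-z})$, and let $p^0$ be its value at the start of the loop. An inner step is
$$z^+=z+2\eta p(1-p)(\widehat A-\lambda z),\qquad\widehat A=(1-\chi_1)(1-p^0)+(1-\chi_2)p^0\in[0,1].$$
This is a convex combination of $z$ and $\widehat A/\lambda$. So $z$ stays in $[0,1/\lambda]$, and each step raises it by at most $\eta/2$.

(a) On $[0,1]$ we have $0.39\le2p(1-p)\le0.5$ and $0.26\le1-p\le p$. If $z_n\le0.65$, then $z_{n+1}\le0.75$. Suppose $0.65<z_n\le0.75$. The first step is unclipped and raises $z$ by between $0.0975\eta\ge4.8\varepsilon$ and $0.175\eta$. It therefore raises $\log p$ by more than $\varepsilon$ and lowers $\log(1-p)$ by more than $2\varepsilon$. Both actions are now clipped, so $\widehat A=0$. The second step lowers $z$ by at least $0.39\cdot0.65\,\eta>0.175\eta$. Hence $z_{n+1}<z_n$.

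(b) The value has derivative $p(1-p)(1-\lambda z)$ in $z$, and $e^{-z}/4\le p(1-p)\le e^{-z}$. If $z\le1/\lambda-1$, the value gap is thus at least
$$\frac\lambda4e^{-1/\lambda}\int_0^1xe^x\,dx=\frac\lambda4e^{-1/\lambda}.$$
So $z_{N+1}>1/\lambda-1$. Each step has $z^+-z\le2\eta e^{-z}\le1$, and hence raises $e^z$ by at most $4\eta$. Summing over all steps proves the claim.

(c) Admissibility gives $\eta_{n,k}\le\varepsilon$. By Theorem 4.2 the value is nondecreasing, so $z_n\ge\log(1/\lambda)\ge1$ and $1-p^0\le\lambda$. If an inner iterate has $z\ge z_n+4\varepsilon$, then $(1-p)/(1-p^0)\le e^{-2\varepsilon}<1-\varepsilon$. The second action is then clipped, so $\widehat A\le\lambda\le\lambda z$, and the step does not raise $z$. It follows that $z_{n+1}\le z_n+5\varepsilon$. Therefore
$$N\ge\frac{1/\lambda-1-\log(1/\lambda)}{5\varepsilon}\ge\frac1{13\varepsilon\lambda}.\qquad∎$$

For a fixed problem and initialization, $\bar\eta=\Theta(\varepsilon/\log^2(1/\varepsilon))$ as $\varepsilon\to0$. Part (a) shows that this is optimal up to the logarithmic factor.

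At accuracy $\lambda e^{-1/\lambda}/8$, Corollary 4.3 gives $N=O(1/(\varepsilon\lambda))$ with long loops, which matches part (c). Under the condition of [2], $S_n\le1/32$ on this family, so part (b) forces $N=\Omega(e^{1/\lambda})$. The exponential gap between short and long loops is therefore a property of the algorithm itself.

## 5 Conclusion

Regularized tabular PPO-Clip improves the value at every state and converges linearly for any number of inner steps, provided each step is small relative to the clipping threshold. Under reverse KL, long inner loops reduce the number of policy evaluations from exponential to polynomial, although with bounded stepsizes the total number of gradient steps remains exponential in the worst case. The analysis uses exact advantages and one logit per state–action pair. Extending the last-iterate bound to sampled advantages or shared parameters remains open, as does removing the factor $\log^2(1/\varepsilon)$ from the stepsize condition.

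## References

[1] J. Schulman, F. Wolski, P. Dhariwal, A. Radford and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[2] Q. Dai, Y. Liu, J. Zhang and Z. Wen. Non-asymptotic global convergence of PPO-Clip. arXiv preprint, December 2025; version of September 12, 2026.

[3] A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[4] J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[5] G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

[6] S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

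[7] Q. Dai, Y. Liu and Z. Wen. High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570, 2026.

[8] R. Jin, S. Li and B. Wang. On stationary point convergence of PPO-Clip. *ICLR*, 2024.

[9] L. Döring, D. Schmidt, M. Melcher, S. Kassing, B. Wille, T. Aach and S. Weissmann. An approximate ascent approach to prove convergence of PPO. arXiv:2602.03386, 2026.

[10] N.-C. Huang, P.-C. Hsieh, K.-H. Ho and I-C. Wu. PPO-Clip attains global optimality: Towards deeper understandings of clipping. *AAAI*, 2024.

[11] A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy and D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

[12] J. Liu, W. Li and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

[13] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.

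[14] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

[15] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[16] N. Walton. A short note on soft-max and policy gradients in bandits problems. arXiv preprint, 2020.

[17] T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

[18] M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
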